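# Convergence and Optimum Parameters of the Accelerated Overrelaxation Method for Consistently Ordered p-Cyclic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Accelerated Overrelaxation (AOR) method with real parameters for a consistently ordered $p$-cyclic matrix with Jacobi matrix $J$. A necessary and sufficient condition for convergence is given for every $p\ge2$ and arbitrary complex eigenvalues. For $p=2$ we find the optimum parameters whenever the eigenvalues of $J^2$ are real and less than one. For $p\ge3$ we find the parameters that are best in the worst case when the eigenvalues of $J^p$ lie in an interval $[a,b]$ with $a\le0\le b<1$. For $p\ge 3$ and exactly one of $a,b$ equal to zero, the resulting method is strictly faster in this sense than optimum Successive Overrelaxation (SOR). For $a=0$ and $b\to1$ the ratio of the two rates of convergence tends to $(4p-2)/(3p)$.

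## 1. Introduction

The AOR method of Hadjidimos [1] has an acceleration parameter $r$ and an overrelaxation parameter $\omega$, and reduces to SOR for $r=\omega$. The principal result of [1], Theorem 2 of its Section 5, describes the convergent pairs $(r,\omega)$ for consistently ordered 2-cyclic matrices with real Jacobi eigenvalues. The optimum pair is found there only when these eigenvalues all have the same nonzero modulus.

The 2-cyclic optimization problem was studied by Šisler [2], Niethammer [3], Avdelas and Hadjidimos [4] and Missirlis [5]. Let $0\le a<b<1$ be the extreme eigenvalues of $J^2$. The solution usually quoted from this literature keeps $r$ at Young's value $2/(1+\sqrt{1-b})$; see [6] for the latter. It coincides with optimum SOR if $\sqrt{1-b}\le1-a$, and otherwise has spectral radius

$$\frac{\sqrt{a(b-a)}}{\sqrt{1-a}\,(1+\sqrt{1-b})}.\tag{1.1}$$

(We quote (1.1) from memory and have not been able to consult the corrigendum to [4]. No proof below depends on it.)

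For $p\ge3$, optimum SOR was determined by Varga [7], Wild and Niethammer [8] and Eiermann, Niethammer and Ruttan [9]. Exact SOR convergence domains are given in [10]. Extensions to methods of AOR type appear in [11], [12], [13], and convergence conditions for general real systems in [14]. We know of no determination of the optimum over both parameters for $p\ge3$.

This paper goes beyond these results in three ways. Section 3 extends the convergence theorem of [1] to all $p$ and all complex spectra. Section 4 gives the 2-cyclic optimum in closed form for real or purely imaginary Jacobi eigenvalues. In the range where (1.1) applies, Young's value of $r$ turns out never to be optimal. Section 5 solves the worst-case problem for all $p$ and all intervals with $a\le0\le b<1$.

## 2. Derivation of the Eigenvalue Equation

Write $A=D(I-L-U)$, where $D$ is nonsingular and (block) diagonal, and $L,U$ are strictly lower and upper triangular. For real $r$ and real $\omega\ne0$, the $M_{r,\omega}$-method has the iteration matrix

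$$L_{r,\omega}=(I-rL)^{-1}[(1-\omega)I+(\omega-r)L+\omega U].$$

Put $J=L+U$. Throughout, $p\ge2$ and $n=p-1$. We assume that $A$ is *consistently ordered $p$-cyclic*, in the sense that the characteristic polynomial of $tL+t^{-n}U$ does not depend on $t\ne0$. The following relation is known [1], [7], [12].

**LEMMA 1.** *The eigenvalues of $L_{r,\omega}$ are the roots $\lambda$ of*

$$(\lambda-1+\omega)^p=\xi\,\omega\,(r\lambda+\omega-r)^n,\tag{2.1}$$

*where $\xi$ runs through the eigenvalues of $J^p$.*

*Proof.* Taking $t=e^{2\pi i/p}$ shows that $\det(xI-J)=x^m\prod_j(x^p-\xi_j)$ with $\xi_j\neq0$. By homogeneity and continuity,

$$\det(xI-s_1L-s_2U)=x^m\prod_j(x^p-s_1^ns_2\xi_j).$$

For $x=\lambda-1+\omega$, $s_1=r\lambda+\omega-r$ and $s_2=\omega$, the left side is $\det(\lambda I-L_{r,\omega})$. ∎

With $z=(1-\lambda)/\omega$, equation (2.1) becomes

$$(1-z)^p=\xi(1-rz)^n.\tag{2.2}$$

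For a given interval $[a,b]$, let $\varrho(r,\omega)$ be the largest modulus of a root of (2.1) as $\xi$ ranges over $[a,b]$. Every $\xi$ occurs for a cyclic matrix of order $p$. Hence $\varrho(r,\omega)$ is the largest spectral radius $\rho(L_{r,\omega})$ among the matrices for which $J^p$ has its eigenvalues in $[a,b]$.

## 3. Matrices with Arbitrary Jacobi Eigenvalues

We adapt Bohl's idea [15] for counting the roots of a trinomial in a disc; see also [16]. For complex $\xi$, consider the $\theta\in[0,\pi]$ that satisfy

$$\omega^2+(1-\omega)\sigma\le|\xi\omega|^{2/p}\,[\omega^2+r(r-\omega)\sigma]^{n/p},\qquad\sigma=2-2\cos\theta.\tag{3.1}$$

The left side is affine in $\sigma$ and the right side is concave. So these $\theta$ form an interval $[\theta_1,\theta_2]$, or there are none. Put

$$\Phi(\theta)=\frac\theta2+p\arctan\Big(\frac{2-\omega}{\omega}\tan\frac\theta2\Big)-n\arctan\Big(\frac{2r-\omega}{\omega}\tan\frac\theta2\Big).$$

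Here $\Phi(\pi)$ means the limit from the left, increased by $p\pi/2$ if $\omega=2$. Finally, let

$$k(\theta)=\Big\lfloor\frac{\arg\xi+\Phi(\theta)}{2\pi}\Big\rfloor-\Big\lfloor\frac{\arg\xi-\Phi(\theta)}{2\pi}\Big\rfloor,\qquad d(\xi)=k(\theta_1)-k(\theta_2),$$

with $\arg0=0$. If (3.1) has no solution, we set $d(\xi)=0$, and condition (i) below is void.

**THEOREM 1.** *If $A$ is consistently ordered $p$-cyclic, then the $M_{r,\omega}$-method converges if and only if, for every eigenvalue $\xi$ of $J^p$,*

(i) *none of $e^{\pm i\theta_1},e^{\pm i\theta_2}$ satisfies (2.1), and*

(ii) *$d(\xi)=0$ in case $0<\omega\le2$, while $d(\xi)=p$ in case $\omega<0$ or $\omega>2$.*

*Proof.* Let $P=\lambda-1+\omega$, $Q=r\lambda+\omega-r$ and $G=\xi\omega Q^n/P^p$. For $\lambda=e^{i\theta}$ and $T=\tan(\theta/2)$,

$$P=\frac{\omega+i(2-\omega)T}{1-iT},\qquad Q=\frac{\omega+i(2r-\omega)T}{1-iT}.$$

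Thus $G$ has argument $\arg\xi-\Phi(\theta)$, with $\Phi$ odd, and (3.1) says that $|P|^p\le|\xi\omega Q^n|$.

A root on the unit circle requires equality in (3.1). By concavity, equality at an interior point of $[\theta_1,\theta_2]$ forces the two sides to agree on that interval. This happens only for $\omega=1$, $r\in\{0,1\}$ and $|\xi|=1$. Then the method does not converge, and $d(\xi)$ is $-p$ or $-1$, in agreement with the theorem. In all other cases, (i) says exactly that no root lies on the circle.

Assume this, and let $\omega\ne2$. The winding number of $G$ about $1$ is the number of roots of (2.1) in the unit disc minus the number of zeros of $P^p$ there. The latter number is $p$ for $0<\omega<2$ and zero otherwise.

The winding number is also the signed number of crossings of the ray $(1,\infty)$, where points on the ray are counted as lying above it. Crossings occur only for $\theta\in[\theta_1,\theta_2]$ or $\theta\in[-\theta_2,-\theta_1]$. On each of these arcs their signed number is the increment of $\lfloor(\arg\xi-\Phi)/2\pi\rfloor$. The two increments add up to $d(\xi)$, which proves the assertion.

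If $\omega=2$, we indent the circle so that it encloses $-1$. On the indentation $|G|$ is large, and $\arg G$ decreases by $p\pi$ in the limit. This is accounted for by the definition of $\Phi(\pi)$, and the same count applies. ∎

## 4. 2-Cyclic Matrices

In this section $p=2$, the eigenvalues of $J^2$ are real, and $a,b$ are the smallest and largest of them. Put

$$\Pi_\xi(\lambda)=(\lambda-1+\omega)^2-\xi\omega(r\lambda+\omega-r)=\omega^2[z^2-(2-\xi r)z+1-\xi].\tag{4.1}$$

**LEMMA 2.** *Let $\rho>0$. Both roots of a real monic quadratic $\Pi$ lie in $|\lambda|\le\rho$ if and only if $\Pi(0)\le\rho^2$ and $\Pi(\pm\rho)\ge0$.*

*Proof.* This is Lemma 3 of [1], after scaling and passing to the closure. ∎

These conditions are affine in $\xi$, so $\rho(L_{r,\omega})=\varrho(r,\omega)$. The case $0<a=b<1$ is settled in [1], and we assume $a<b$.

**THEOREM 2.** *Let $A$ be consistently ordered 2-cyclic, and let $J^2$ have real eigenvalues with extremes $0\le a<b<1$. Put*

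$$\delta=\sqrt{1-b},\qquad H=(b-a^2)(1-a)^2-(1-b)(b-2ab+a^2).$$

*Then exactly one real pair $(r,\omega)$ minimizes $\rho(L_{r,\omega})$. This pair and the minimum $\rho$ are given in Table 1.*

TABLE 1

| Case | Condition | $r$ | $\omega$ | $\rho$ |
|---|---|---|---|---|
| I | $\delta\le1-a$ | $\dfrac2{1+\delta}$ | $\dfrac2{1+\delta}$ | $\dfrac{1-\delta}{1+\delta}$ |
| II | $\delta>1-a,\ H\ge0$ | $1+\rho$ | $\dfrac{1-\rho}{1-a}$ | $\dfrac{a(b-a)}{b(1-a)}$ |
| III | $\delta>1-a,\ H<0$ | $\dfrac2{1+\sqrt{1-2ab/(a+b)}}$ | $\dfrac2{2-br}$ | $(\omega-1)\sqrt{\dfrac{b-a}{b+a}}$ |

*Proof.* For $z=(1-\sigma)/\omega$, expansion of (4.1) gives the identity

$$(1-\sigma)\big(\Pi_\xi(0)-\sigma^2\big)-\frac\xi b\,\Pi_b(\sigma)=\omega^2\Big[\Big(1-\frac\xi b\Big)(1-z)^2-\sigma(1-\xi-z^2)\Big],\tag{4.2}$$

whose right side does not contain $r$.

Take any pair with spectral radius $\rho<1$. Since $\Pi_a\ne\Pi_b$, we have $\rho>0$. By Lemma 2, the left side of (4.2) is nonpositive for $\sigma=\pm\rho$ and $\xi=a,b$. Put $j=1-a/b$, $y=(1-\rho)/|\omega|$ and $Y=(1+\rho)/|\omega|$. We obtain

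$$y\le\delta,\qquad\rho\ge E(y):=\frac{j(1-y)^2}{1-a-y^2},\qquad j(1-Y)^2\le\rho\,(Y^2-1+a).\tag{4.3}$$

The second inequality is strict if $\omega<0$. If $\omega>0$, equality in the first forces $\Pi_b(\rho)=0$, and so does equality in the second when $a>0$. The equation $\Pi_b(\rho)=0$ then determines $r$ through

$$br=2-y-(1-b)/y.\tag{4.4}$$

On $(0,\delta]$ the derivative $E'(y)$ has the sign of $y-(1-a)$.

Conversely, put $S(y)=(1-b-y^2)/(1-b+y^2)$, and suppose that $0<y\le\delta$ and $S(y)\le E(y)<1$. Define $\rho=E(y)$ and $\omega=(1-\rho)/y$, and define $r$ by (4.4). In the variable $z$, the roots of $\Pi_b$ are $y$ and $(1-b)/y$. Both lie in $[y,Y]$, because $y\le\delta$ and $S(y)\le\rho$. Hence $\Pi_b(\pm\rho)\ge0$. Since $\Pi_a$ is a convex combination of $\Pi_b$ and $\Pi_0\ge0$, also $\Pi_a(\pm\rho)\ge0$. Finally, (4.2) gives $\Pi_a(0)=\rho^2$. The pair constructed from $y$ therefore has spectral radius $E(y)$.

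*Case I.* By (4.3), $\rho\ge E(\delta)=(1-\delta)/(1+\delta)$. Equality holds exactly for the pair constructed from $y=\delta$, which is the first row of the table.

*Case II.* By (4.3), $\rho\ge E(1-a)=a(b-a)/(b(1-a))$. This number is less than one, since $2ab-a^2\le b^2<b$. The condition $H\ge0$ is equivalent to $S(1-a)\le E(1-a)$. So equality holds exactly for the pair constructed from $y=1-a$, which is the second row.

*Case III.* On $[1-a,\delta]$ the function $E-S$ increases from a negative to a positive value. Let $y_*$ be its zero, and put $\rho_*=E(y_*)=S(y_*)<1$. For the pair constructed from $y_*$ we have

$$Y_*=(1-b)/y_*<1,\qquad\Pi_b(\lambda)=\lambda^2-\rho_*^2,\qquad\Pi_a(0)=\rho_*^2.\tag{4.5}$$

By (4.2), this pair gives equality in the third inequality of (4.3).

Now consider any pair with $\rho\le\rho_*$. By (4.3), $y\le y_*$, and hence $Y\le Y_*$. Therefore

$$j(1-Y)^2\ge j(1-Y_*)^2=\rho_*(Y_*^2-1+a)\ge\rho(Y^2-1+a)\ge j(1-Y)^2.$$

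Equality holds throughout. Thus $\rho=\rho_*$ and $y=y_*$, and the pair is the constructed one.

It remains to evaluate it. From (4.5),

$$2(\omega-1)=b\omega r,\qquad2(\omega-1)^2=(a+b)\omega(\omega-r),\qquad\rho_*^2=(\omega-1)^2\frac{b-a}{b+a}.$$

The first two equations give $\omega=2/(2-br)$ and $abr^2=2(a+b)(r-1)$. The larger root of this quadratic exceeds $2/b$ and is excluded by $\omega>0$. This gives the third row. ∎

*Note.* In Cases II and III the optimum $r$ is smaller than $2/(1+\delta)$. By uniqueness, every pair that uses Young's value is strictly worse. In Case II, (1.1) is the geometric mean of the true minimum and the spectral radius of optimum SOR. As $a\uparrow b$ with $b$ fixed, the ratio of the true minimum to (1.1) tends to $1/\sqrt2$.

**COROLLARY 1.** *Let $p=2$ and $a<b\le0$. Take $(r,\omega,\rho)$ from Table 1 for the interval $[b/(b-1),\,a/(a-1)]$. Then the optimum pair for $A$ is $(2-r,\,(1-\rho^2)/\omega)$, and the minimum is $\rho$.*

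*Proof.* By (4.1), $z$ is a root for $(\xi,r)$ if and only if $1/z$ is a root for $(\xi/(\xi-1),\,2-r)$. For $\rho<1$, inversion maps the disc $|1-\omega z|\le\rho$ onto the disc $|1-\omega'z|\le\rho$, where $\omega'=(1-\rho^2)/\omega$. ∎

## 5. p-Cyclic Matrices

We now minimize $\varrho(r,\omega)$ for $a\le0\le b<1$, $a<b$. For $r\ne0,1$ put

$$v=\frac1{r-1},\qquad c=v-\frac{v+1}\omega,\qquad w=v-(v+1)z,\qquad f(w)=\frac{(w+1)^p}{w^n}.$$

Then (2.2) reads $f(w)=\xi f(v)$, and $\lambda=(w-c)/(v-c)$. Consequently

$$\varrho(r,\omega)=\frac{\max_{w\in W}|w-c|}{|v-c|},\qquad W=\{w:f(w)/f(v)\in[a,b]\}.\tag{5.1}$$

SOR corresponds to $c=0$. We shall use

$$g(w)=\frac{f'(w)}{f(w)}=\frac p{w+1}-\frac nw,\qquad\frac1{g(w)}=w+p+\frac{np}{w-n}.\tag{5.2}$$

The function $f$ increases from $-\infty$ to $0$ on $(-\infty,-1]$, and from $f(n)=p^p/n^n$ to $\infty$ on $[n,\infty)$. Moreover $1/f(v)=(r-1)/r^p$, which increases strictly from $-\infty$ to $1/f(n)$ on $0<r<p/n$.

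Let $\Gamma$ be the closed curve

$$w(\varphi)=e^{ip\varphi}\frac{\sin n\varphi}{\sin\varphi}=-1+e^{in\varphi}\frac{\sin p\varphi}{\sin\varphi},\qquad|\varphi|\le\frac\pi p.\tag{5.3}$$

It meets each ray from the origin once, and meets the real axis at $n$ and $-1$. Let $\Omega$ be the closed region that it bounds. Two lemmas on this curve precede the theorem.

**LEMMA 3.** *The region $\Omega$ lies in $|w|\le n$ and contains every nonreal $w$ for which $f(w)$ is real. If $l\le-1$ and $u\ge n$, then*

$$\Gamma\cup\{l,u\}\subset f^{-1}([f(l),f(u)])\subset\Omega\cup[l,u].$$

*Proof.* The bound follows from $|\sin n\varphi|\le n|\sin\varphi|$. Along a ray $\arg w=\theta\in(0,\pi)$, the argument of $w+1$ increases from $0$ to $\theta$, and it equals $n\theta/p$ on $\Gamma$. Outside $\Omega$ we thus have $0<p\arg(w+1)-n\theta<\theta$, so $f(w)$ is not real. The lower half-plane is symmetric.

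On $\Gamma$ we have $f=\sin^pp\varphi/(\sin\varphi\,\sin^nn\varphi)$. This lies in $[0,f(n)]$ because $(\sin t)/t$ decreases on $(0,\pi)$. The inclusions now follow from the monotonicity of $f$ on the two real half-lines. ∎

For real $c$, let $\Delta_c$ be the smallest closed disc with centre $c$ that contains $\Gamma$. Denote its radius by $R(c)$ and its real diameter by $[l(c),u(c)]$. For $p\ge3$ and $0<\varphi<\pi/p$ define

$$c_0=\frac{(p-1)(p-2)}{4p-2},\qquad\eta=\frac{\sin p\varphi}{\sin n\varphi},\qquad\chi=\arctan(n\cot n\varphi-p\cot p\varphi),$$

$$q=\frac{\cos\frac12(\chi+\varphi)}{\cos\frac12(\chi-\varphi)},\qquad\hat q=\frac{\sin\frac12(\chi+\varphi)}{\sin\frac12(\chi-\varphi)},\qquad\Xi(\varphi)=\frac{\eta q-1}{q^{2p-1}(\eta-q)}.$$

The last two quantities are used only for $\varphi<\varphi_\infty$, where $\varphi_\infty$ is the least positive root of $\eta=q$. Its existence is part of the next proof.

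**LEMMA 4.** *Let $p\ge3$.*

(i) *For $c\le c_0$ we have $u=n$ and $l=2c-n$.*

(ii) *For $c>c_0$ the boundary of $\Delta_c$ touches $\Gamma$ at $w(\pm\varphi)$, where $c\mapsto\varphi$ is a smooth increasing bijection of $(c_0,\infty)$ onto $(0,\varphi_\infty)$. Moreover*

$$u=\frac q{\eta-q},\qquad l=\frac{\hat q}{\eta-\hat q},\qquad c=\frac{u+l}2,\tag{5.4}$$

*and $R'(c)=-\cos\psi$, where $\psi=\arg(w(\varphi)-c)\in(0,\pi)$.*

(iii) *$\Xi$ decreases strictly from $1$ to $-\infty$ on $(0,\varphi_\infty)$.*

(iv) *$-f(l(c))/f(u(c))$ decreases strictly from $\infty$ to $0$ as $c$ runs through the real line.*

*Proof.* For $c\le0$, (i) follows from Lemma 3. Let $c>0$. Let $C_k$ be the Chebyshev polynomials of the second kind, evaluated at $\cos\varphi$. On $\Gamma$ we have $|w|=C_{n-1}$ and $|w+1|=C_n$, so

$$|w-c|^2=(1+c)C_{n-1}^2-cC_n^2+c(1+c).$$

For $0<\varphi<\pi/p$, the numbers $C_{n-1},C_n,C_{n-1}',C_n'$ are positive. The derivative of $|w-c|^2$ with respect to $\varphi$ therefore has the sign of

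$$M(\varphi)-1-\frac1c,\qquad M=\frac{C_n}{C_{n-1}}\cdot\frac{C_n'}{C_{n-1}'}.$$

Each factor of $M$ is a quotient of consecutive orthogonal polynomials, since the $C_k'$ are multiples of Gegenbauer polynomials. By the Christoffel–Darboux formula, each has a positive derivative with respect to $\cos\varphi$. Thus $M'(\varphi)<0$. Also $M(0)=p(p+1)/(n(n-1))=1+1/c_0$ and $M(\pi/p)=0$.

For $c\le c_0$ the distance is therefore greatest at $\varphi=0$, which proves (i). For $c>c_0$ it is greatest where $M(\varphi)=1+1/c$. This $\varphi$ increases smoothly with $c$, from $0$ to the root $\varphi_1$ of $M=1$. Differentiating the maximum gives $R'=-\cos\psi$, so both $u$ and $l$ increase strictly. Moreover $l<-1$ for every $c$, because (5.3) gives $\operatorname{Re}w<-1$ for $\varphi$ slightly below $\pi/p$.

Now apply the map $w\mapsto w/(w+1)$. The curve $\Gamma$ becomes $e^{i\varphi}/\eta$. Since $-\eta'/\eta=\tan\chi$, its normal has direction $e^{i(\varphi-\chi)}$. The boundary of $\Delta_c$ becomes a tangent circle with real diameter $[u/(u+1),\,l/(l+1)]\subset(0,\infty)$. Intersecting the normal with the real axis, we find that its centre and radius are

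$$\frac{\sin\chi}{\eta\sin(\chi-\varphi)}\qquad\text{and}\qquad\frac{\sin\varphi}{\eta\,|\sin(\chi-\varphi)|}.$$

We have $\chi(0+)=0$ and $(\tan\chi)'=p^2/\sin^2p\varphi-n^2/\sin^2n\varphi>0$. So $\chi$ is positive and increasing, and positivity of the centre gives $\chi>\varphi$. It follows that $u/(u+1)=q/\eta$ and $l/(l+1)=\hat q/\eta$, which is (5.4). Since $\eta/q=1+1/u$ decreases to $1$ as $c\to\infty$, we have $\varphi_1=\varphi_\infty$. This proves (ii).

Next, $(1-q)/(1+q)=\tan(\chi/2)\tan(\varphi/2)$, so $q$ is positive and decreases strictly from $1$. By (5.4), $\eta q=q^2(1+1/u)\in(0,p/n)$ and

$$\Xi=f(u)\,\frac{\eta q-1}{(\eta q)^p}=\frac{q^2-(1-q^2)u}{q^{2p}}.\tag{5.5}$$

The first expression increases with $q$ for fixed $u$. The second decreases with $u$ for fixed $q$. As $\varphi$ increases, $q$ decreases and $u$ increases from $n$ to $\infty$. This proves (iii).

Finally, $l<-1$ increases strictly from $-\infty$, while $u\ge n$ is nondecreasing and tends to $\infty$. This proves (iv). ∎

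For $p\ge3$ we attach a pair of parameters to each nonzero endpoint $e$ of $[a,b]$. Let $e'$ be the other endpoint. Let $\varphi_e\in(0,\varphi_\infty)$ solve $\Xi(\varphi)=e$, and let $c_e^*$ be the corresponding centre (5.4). Let $c_e^\#$ solve

$$e\,f(l(c))=e'f(u(c)),\tag{5.6}$$

with $c_e^\#=+\infty$ if $e'=0$. Both are well defined by Lemma 4. Put $c_e=\min(c_e^*,c_e^\#)$. Let $r_e$ be the root in $(0,p/n)$ of $f(u(c_e))(r-1)=e\,r^p$, and set

$$\omega_e=\frac{r_e}{1-c_e(r_e-1)},\qquad\rho_e=\frac{R(c_e)\,|r_e-1|}{1-c_e(r_e-1)}.\tag{5.7}$$

**THEOREM 3.** *Let $p\ge3$, $a\le0\le b<1$ and $a<b$. Then $\varrho(r_e,\omega_e)=\rho_e<1$ for each nonzero endpoint $e$. The minimum of $\varrho$ over all real pairs is the least of these at most two numbers, and every minimizing pair is one of the $(r_e,\omega_e)$. If $ab=0$, the minimizing pair is unique, and $r_e=\eta(\varphi_e)q(\varphi_e)$.*

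*Proof.* **Step 1: a minimizing pair exists, and every such pair has $r>0$, $r\ne1$.**

Suppose $\rho=\varrho(r,\omega)<1$. Taking $\xi=0$ gives $|1-\omega|\le\rho$. All roots of (2.2) lie in the disc with diameter $[y,Y]=[(1-\rho)/\omega,(1+\rho)/\omega]$. Put

$$\kappa=\frac Yy=\frac{1+\rho}{1-\rho},\qquad\kappa_1=\frac{1-a}{1-b}.$$

If $r=1$, then $z=1-\xi$ is a root, so $\kappa\ge\kappa_1$. Let $r\le0$. For $\xi=b$, (2.2) has a root in $(0,1-b]$ by the intermediate value theorem, so $y\le1-b$. For $\xi=a$, its $p$ roots satisfy

$$\frac pY\le\sum\operatorname{Re}\frac1z=\frac{p-anr}{1-a}\le\frac p{1-a}.$$

Thus $Y\ge1-a$, and again $\kappa\ge\kappa_1$.

We next exhibit pairs with $\kappa<\kappa_1$. For fixed $\xi\ne0$ and large $|v|$, the equation $f(w)=\xi f(v)$ has a real root $w_\xi\sim\xi v$. From $f(w)=w+p+np/(2w)+O(w^{-2})$ we get

$$v-w_\xi=(1-\xi)\Big[v+p+\frac{np}{2v}\Big(1+\frac1\xi\Big)+O(v^{-2})\Big].$$

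If $ab\ne0$, take $v>0$. By Lemma 3, the disc with diameter $[w_a,w_b]$ contains $W$. Choosing $c$ as its centre gives

$$\frac\kappa{\kappa_1}=1+\frac{np}{2v^2}\Big(\frac1a-\frac1b\Big)+O(v^{-3})<1.$$

If $ab=0$, give $v$ the sign of the nonzero endpoint $e$, and use the disc with diameter $[-n,w_e]$. Then $\kappa/\kappa_1=1-1/|v|+O(v^{-2})<1$.

Finally, let $\rho_1<1$. On the set $\{\varrho\le\rho_1\}$ we have $|1-\omega|\le\rho_1$, and the roots of (2.2) are bounded. Hence its coefficients are bounded, and so is $r$. This set is compact and $\varrho$ is continuous, so the minimum is attained.

**Step 2: the disc belonging to a minimizing pair is some $\Delta_c$.**

Fix a minimizing pair. By Step 1, $v>0$ or $v<-1$. Let $\Delta$ be the smallest disc with centre $c$ that contains $W$. Let $R$ be its radius, $[l,u]$ its real diameter, and $Z=W\cap\partial\Delta$. Since $-1\in\Delta$ and $v\notin\Delta$, we have $l\le-1$, and both $v-l$ and $v-u$ have the sign of $v$. For real $s$ put

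$$V_s(w)=\operatorname{Re}\Big[\frac{w-v}{w-c}\Big(\frac1{w-n}+s\Big)\Big].$$

We claim that, *if $n\notin Z$, no $V_s$ is positive throughout $Z$ or negative throughout $Z$.*

To see this, put $\gamma=np/(v(v+1))>0$. Vary $v$, and vary $c$ with initial velocity $dc/dv=1+(g(v)+\gamma s)(c-v)$. Near $Z$, the set $W$ is transported by the flow

$$\frac{dw}{dv}=\frac{g(v)}{g(w)}=1+(w-v)\Big(g(v)-\frac\gamma{w-n}\Big).$$

This flow preserves $f(w)/f(v)$ and is analytic for $w\ne n$, including at $w=-1$. For $\lambda=(w-c)/(v-c)$ we obtain, at the initial parameters,

$$\frac d{dv}\log|\lambda|=-\gamma V_s(w).$$

If $V_s$ had one strict sign on the compact set $Z$, a small change of $v$ in the proper direction would lower $|\lambda|$ for all roots near $Z$. The other roots would remain below the maximum by continuity. This contradicts minimality and proves the claim.

Suppose now that $u\notin W$ or $u<n$. By Lemma 3, $\operatorname{Re}w<n$ on $Z$. For $s_0=1/(n-l)$ and $w=c+Re^{i\psi}$, direct calculation gives

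$$(n-l)|n-w|^2V_{s_0}(w)=(v-u)(1+\cos\psi)(n-\operatorname{Re}w)+(v-l)R\sin^2\psi.$$

So $V_{s_0}$ has the sign of $v$ on $Z\setminus\{l\}$ and vanishes at $l$. Near $l$, the coefficient of $s$ in $V_s$ is close to $(v-l)/R$, which also has the sign of $v$. Hence, for $s$ slightly greater than $s_0$, $V_s$ has the sign of $v$ throughout $Z$. This contradicts the claim.

Thus $u\in W$ and $u\ge n$. As $u$ is the rightmost point of $W$, we have $f(u)=ef(v)$, where $e=b$ if $v>0$ and $e=a$ if $v<-1$. In particular $e\ne0$. By Lemma 3, $\Delta$ contains $\Gamma$, and

$$f(u)=e\,f(v),\qquad f(l)\le e'f(v).\tag{5.8}$$

If $\Gamma$ did not meet $\partial\Delta$, we would have $u>n$ and $Z\subset\{l,u\}$. But $V_0(l)$ and $V_0(u)$ would then both have the sign of $-v$, again contradicting the claim. Therefore $\Delta=\Delta_c$.

**Step 3: determination of $c$.**

Fix a nonzero endpoint $e$. For real $c$, define $v=v(c)$ by $f(u(c))=ef(v)$ and $r=1+1/v\in(0,p/n)$. Then $v>u$ if $e>0$, and $v<-1$ if $e<0$. Put

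$$t(c)=\operatorname{sgn}(e)\,\frac{v(c)-c}{R(c)}.$$

By Lemma 4(iv), the inequality in (5.8) means $c\le c_e^\#$. By Lemma 3 and (5.1), each $c\le c_e^\#$ with $t(c)>1$ gives a pair with $\varrho=1/t(c)$. By Step 2, every minimizing pair arises in this way for some $e$. We must therefore maximize $t$.

For $c\le c_0$, the number $v$ is constant and $R=n-c$, so $t'=|v-n|/(n-c)^2>0$.

For $c>c_0$, put $\Lambda(x)=1-(x-c)\cos\psi/R$, with $\psi$ as in Lemma 4. Then $u'=\Lambda(u)$ and $g(v)v'=g(u)u'$. Using the partial fractions in (5.2), we find

$$R\,|g(v)|\,t'=g(u)\Lambda(u)-g(v)\Lambda(v)=(v-u)\Big[\frac{p\Lambda(-1)}{(u+1)(v+1)}-\frac{n\Lambda(0)}{uv}\Big].$$

For $x=0,-1$, the number $R\Lambda(x)>0$ is the distance from $x$ to the common tangent of $\Gamma$ and $\partial\Delta_c$ at $w=w(\varphi)$. Hence

$$\frac d{d\varphi}\arg(w-x)=\frac{|w'|\,R\,\Lambda(x)}{|w-x|^2}.$$

By (5.3), the left side equals $p$ for $x=0$ and $n$ for $x=-1$. Since $|w+1|/|w|=\eta$, it follows that $p\Lambda(-1)=n\Lambda(0)\eta^2$. Together with $u/(u+1)=q/\eta$, this yields

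$$R\,|g(v)|\,t'=\frac{n\Lambda(0)}u\cdot\frac{v-u}{v+1}\,(\eta q-r).$$

The factor $(v-u)/(v+1)$ is positive. Comparing (5.5) with $e=f(u)(r-1)/r^p$ shows that $\eta q-r$ has the sign of $\Xi(\varphi)-e$. By Lemma 4(iii), $t$ increases strictly up to $c_e^*$, where $r=\eta q$, and decreases strictly afterwards. Its unique maximum on $c\le c_e^\#$ is thus at $c_e$.

It remains to check that $t(c_e)>1$. For $e>0$ this follows from $v>u$. If $e<0$ and $c_e=c_e^\#$, then $f(l)=bf(v)>f(v)$, so $v<l$. If $e<0$ and $c_e=c_e^*$, then $t(c_e)>\lim_{c\to\infty}t(c)=1+2/|e|$. Returning from $(v,c)$ to $(r,\omega)$ gives (5.7). ∎

**COROLLARY 2.** *For $p=2$ and $a<0<b<1$, the conclusions of Theorem 3 hold with $c_e$ the negative root of (5.6) and $r_e=2/(1+\sqrt{1-e})$.*

*Proof.* Lemma 3 and Steps 1 and 2 are valid for $p=2$, with $\Gamma$ the unit circle. For $c\ge0$ we have $l=-1$, which violates (5.8). For $c<0$ we have $u=1$ and $l=2c-1$. Here $-f(l)/f(u)$ decreases from $\infty$ to $0$, and $t$ increases. So the best $c$ is the root of (5.6), and $t>1$ there as before. ∎

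**COROLLARY 3.** *Let $p\ge3$, and let $[a,b]$ be as in Theorem 3 with $ab=0$. Then $\rho_{\rm AOR}=\min\varrho(r,\omega)$ is not attained by any SOR method. If $a=0$ and $\rho_{\rm SOR}=\min\varrho(\omega,\omega)$, then*

$$\lim_{b\uparrow1}\frac{\log\rho_{\rm AOR}}{\log\rho_{\rm SOR}}=\frac{4p-2}{3p}.$$

*Proof.* The unique minimizing pair has $c>c_0>0$, so $\omega\ne r$.

Let $a=0$ and $b\uparrow1$. Then $\varphi_b\to0$, so $c_b\to c_0$ and $u,v\to n$. Whenever $n\le u<v$, $v\to n$ and $f(u)=bf(v)$, we have

$$1-b\sim\int_u^vg(x)\,dx\sim\frac{(v-n)^2-(u-n)^2}{2np}\ge\frac{(v-u)^2}{2np}.$$

The last step is an equality if $u=n$. Also $1-\varrho=(v-u)/(v-c)$ for the pairs of Step 3. Applying this to $\Delta_{c_b}$ for an upper bound, and to $\Delta_{c_0}$ for a lower bound, gives

$$1-\rho_{\rm AOR}\sim\frac{\sqrt{2np(1-b)}}{n-c_0}.$$

By Varga's theorem [7], the optimum SOR parameter is the root $\omega_V\in(1,p/n)$ of $p^p(\omega-1)=n^nb\,\omega^p$, and $\rho_{\rm SOR}=n(\omega_V-1)$. This is the pair belonging to $\Delta_0$, so $1-\rho_{\rm SOR}\sim\sqrt{2np(1-b)}/n$. Finally, $n/(n-c_0)=(4p-2)/(3p)$. ∎

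*Note.* The proof shows that the same limit is reached by the simple choice $r=\omega_V$, $\omega=\omega_V/(1-c_0(\omega_V-1))$.

**Numerical Examples.** Let $A$ be the direct sum of the two matrices

$$\begin{bmatrix}1&-1\\-\xi&1\end{bmatrix},\qquad\xi=0.96,\ 0.99.$$

Case II of Theorem 2 gives $(r,\omega)=(19/11,75/11)$. Then

$$\Pi_{0.99}=\Big(\lambda-\frac8{11}\Big)\Big(\lambda+\frac{31}{44}\Big),\qquad\Pi_{0.96}=\lambda^2+\frac{40}{121}\lambda+\frac{64}{121},$$

so the spectral radius is $8/11\approx0.727$. With Young's value $r=20/11$, we have $\Pi_{0.96}(0)\ge72/121$ for every $\omega$. The spectral radius is then at least $\sqrt{72}/11\approx0.771$, which is the value (1.1). Optimum SOR gives $9/11\approx0.818$.

For $p=3$ we have $c=1/(8\cos^2\varphi-3)$. The choice $\cos^2\varphi=21/32$ gives $c=4/9$, $R=65/36$ and $\Xi=-13328/2187\approx-6.094$. For the interval $[\Xi,0]$ the optimum pair is $(39/56,27/44)$, with $\varrho=85/176\approx0.483$. Optimum SOR gives about $0.608$. The choice $\cos^2\varphi=171/200$ gives $\Xi\approx0.6557$. For $[0,\Xi]$ the optimum pair is about $(1.1463,1.1917)$, with $\varrho\approx0.268$, against $0.293$ for SOR.

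## 6. Final Remarks

For $p=2$ and $a=0$, the second parameter of the AOR method brings no gain over SOR. Corollary 3 shows that this is peculiar to $p=2$. All our comparisons concern a fixed partitioning and ordering, and we make no claim against repartitioned, modified SOR or semi-iterative methods.

For $p=2$ the optimum found here holds for each individual matrix. For $p\ge3$ it is optimal over the class of matrices determined by $[a,b]$, and a particular matrix may admit a better pair. The optimum for $p\ge3$ on intervals that do not contain zero, and the optimum for general complex spectra, are not determined here.
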